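# Online Influence Maximization: Minimax, Parameter-Free Regret That Decreases with the Seed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online influence maximization in the independent cascade model with edge-level feedback. In each of $T$ rounds, a learner seeds $k$ of the $n$ nodes of a directed graph whose edge probabilities are unknown. We prove that, for $T\ge n^5k$, the minimax regret is $\widetilde\Theta(B_\star\sqrt{nT/k})$, where $B_\star$ is the expected spread of the best seed set. This rate involves neither the number of edges nor the depth of the cascades, and it decreases with the budget. Our algorithm needs no prior knowledge of $B_\star$ and calls an exact offline oracle at most once per round. The factor $1/\sqrt k$ is out of reach of any analysis that treats the seed sets as an arbitrary combinatorial family: if only a prescribed subset of the nodes may be seeded, the regret is $\Omega(B_\star\sqrt{nT})$ regardless of $k$. The upper bound rests on a new variance inequality for cascades that no single extra seed can improve by much.

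## 1 Introduction

Influence maximization asks for $k$ seed nodes that start the largest expected cascade in a network (Kempe et al., 2003). In the online problem the edge probabilities are unknown. The learner launches one cascade per round and sees the outcome of every edge that leaves an activated node (Chen et al., 2016; Wen et al., 2017). Its *regret* is the spread that it loses against the best seed set.

This is the main example of a combinatorial bandit with probabilistically triggered arms. The question of its statistical complexity goes back to Valko (2016) and Wen et al. (2017). We look for a guarantee that meets three requirements.

- **Requirement 1: Minimax for every budget.** Raising $k$ creates exponentially more actions, but it also yields more feedback and more redundancy among the seeds. *The regret bound should match a lower bound jointly in $n$, $k$ and $T$.*
- **Requirement 2: Parameter-free.** Even the best cascade may cover a small part of the network. *The regret should scale with the optimal spread $B_\star$, which the learner is not told.*
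- **Requirement 3: Free of density and depth.** There may be $m\approx n^2$ unknown parameters, and a cascade may last for $n$ steps. *The leading term should depend on neither quantity.*

**Related Work.** Table 1 lists worst-case bounds for general graphs. The bound of Chen et al. (2016) involves the inverse of the smallest activation probability. Wen et al. (2017) and Wang and Chen (2017) removed this factor. Perrault et al. (2020) used the independence of the edges to obtain a sharper gap-dependent bound, through an index that is hard to maximize. Liu et al. (2022) refined that bound and gave an oracle-based method under a variance-modulated smoothness condition. All these analyses pay for each edge separately, and none shows a polynomial benefit from a larger budget.

| Reference | Regret, up to logarithms | Leading term free of $m$ | Minimax |
|---|---|---|---|
| Wen et al. (2017) | $(n-k)\,m^{3/2}\sqrt T$ | No | No |
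| Wang and Chen (2017) | $nm\sqrt T$ | No | No |
| Perrault et al. (2020); Liu et al. (2022) | $n\sqrt{mT}$ | No | No |
| **Theorem 3** | $B_\star\sqrt{nT/k}+B_\star n^3$ | **Yes** | **Yes** |
| **Theorem 5** (lower bound) | $B_\star\sqrt{nT/k}$ | – | – |

*Table 1. Here $k\le B_\star\le n$. For earlier work we show the leading term in the worst case over graphs. The third row is the usual conversion of a gap-dependent bound. The first two rows also cover approximate oracles, against a correspondingly weaker benchmark.*

**Contributions.**

- We give an algorithm, LB-IM, that meets all three requirements. A bound that holds uniformly in $k$ cannot be below $B_\star\sqrt{nT}$, or $n^{3/2}\sqrt T$ in terms of $n$ alone. Our leading term is smaller by a further factor $\sqrt k$. For $k$ proportional to $n$ it is $\widetilde O(n\sqrt T)$, even on complete graphs.
- We prove a matching lower bound. We also prove that the factor $1/\sqrt k$ disappears when some nodes cannot be seeded.
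- We prove a uniform error bound for the plug-in estimate of the spread over all near-optimal seed sets, with unequal numbers of samples per node (Theorem 4).

**Additional Related Work.** ***Techniques.*** Reverse reachable sets come from Borgs et al. (2014). Our induction, which relates the estimation variance of an action to its suboptimality, follows Agarwal et al. (2014). Keeping samples independent of the decisions that determine their number goes back to Auer (2002). Tarbouriech et al. (2021) use a bonus term that decays as the inverse count, with a multiplier that grows as the square root of the number of episodes. It is a lower-order correction there, whereas it is our entire bonus. One step of Lemma 10 is an analogue of the level-one inequality of Talagrand (1996). Sadeh et al. (2020) bound the variance of the cascade size itself, in terms of the number of steps.

***Other settings.*** These include one-step influence (Carpentier and Valko, 2016), adversarial edges (Khim et al., 2016) and node-level feedback (Zhang et al., 2021).

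## 2 Preliminaries

Let $(V,E)$ be a simple directed graph with $n$ nodes. We write $\mathrm{out}(Z)$ for the set of edges with tail in $Z$, and $\mathrm{in}(Q)$ for the set of edges $(u,v)$ with $u\notin Q$ and $v\in Q$.

A *live graph* $X$ consists of independent variables $X_e\sim\mathrm{Bernoulli}(p_e)$, and the edge $e$ is live if $X_e=1$. Let $R(S)$ be the set of nodes reachable from $S$ along live edges, including $S$ itself. For a budget $1\le k\le n$, define
$$a_S(u)=\mathbb P(u\in R(S)),\qquad f(S)=\sum_u a_S(u),\qquad B_\star=\max_{|S|\le k}f(S),\qquad D(S)=B_\star-f(S).$$
A *seed set* is a set of at most $k$ nodes. Note that $k\le B_\star\le n$. We write $\hat a$ and $\hat f$ for the same quantities under estimated probabilities $\hat p$.

Let $Q_w$ be the set of nodes that reach $w$ along live edges, including $w$. Define $Q_w^e$ in the same way after deleting the edge $e$, and $Q_w^u$ after deleting $\mathrm{out}(u)$. Let $\mu$ be the sum over $w\in V$ of the laws of $Q_w$. Then
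$$f(S)=\mu(S\cap Q\ne\emptyset),\qquad \Delta_v(S):=f(S\cup\{v\})-f(S)=\mu(S\cap Q=\emptyset,\ v\in Q).$$
Put $\Delta=2B_\star/k$. We call a seed set *stable* if $\Delta_v(S)\le\Delta$ for every $v\in V$.

**Lemma 1.** *Every seed set with $D(S)\le B_\star/k$ is stable.*

Let $\omega(Q)=\max\{1,k|Q|/n\}$. The *leverage* of a node $u$ is
$$\nu_u=\mathbb E\sum_{w\ne u}\frac{\mathbb 1\{u\in Q_w\}}{\omega(Q_w^u)}.\tag{1}$$
It counts the nodes reached by $u$, and discounts those that many other nodes reach without passing through $u$.

**Lemma 2.** $\sum_u\nu_u\le 2(1+\ln n)\,nB_\star/k$.

**Learning formulation.** The learner knows $(V,E)$, $k$ and $T$, but not $p$. In round $t$ it chooses a seed set $S_t$. A fresh live graph is drawn, and the learner observes $X_e$ for every $e\in\mathrm{out}(R(S_t))$. We call the vector $(X_e)_{e\in\mathrm{out}(u)}$ a *sample of $u$*. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T D(S_t).$$
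For a confidence level $\delta\in(0,1]$ we set $L=20\ln(2nT/\delta)$. The letter $C$ denotes absolute constants that may change from line to line.

## 3 Main Algorithm

LB-IM (Leverage Bonus for Influence Maximization) uses an oracle for the offline problem with node weights. Given $\hat p$ and weights $y_u>0$, the oracle returns a seed set that maximizes $\sum_u y_u\hat a_S(u)$.

A *sweep* splits $V$ into $\lceil n/k\rceil$ seed sets and plays each of them once. It retains the sample of each node from the round in which that node is a seed. A sweep therefore produces one independent copy of $X$.

---

**Algorithm 1: LB-IM.** Fix a large absolute constant $c$, and let $K=\lceil cn^2L^2\rceil$.

1. Make $K$ sweeps, and let $\bar f(S)$ be the average of $|R(S)|$ over the resulting live graphs. Compute a seed set $S^\circ$ by running the greedy algorithm on $\bar f$, and put $\hat B=4\bar f(S^\circ)$.
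2. Let $\hat\nu_u$ be the empirical version of (1) on the same live graphs. Put $\rho_u=1+k(\hat\nu_u+1)/\hat B$. Give each node an empty buffer and a counter $N(u)=0$.
3. For each phase $\ell=0,1,2,\dots$, until $T$ rounds have been played:
   - **(a) Estimate.** Make $2K$ sweeps and add their samples to the buffers. Let $M_u$ be the largest power of two that is at most $K+N(u)$. For $e\in\mathrm{out}(u)$, let $\hat p_e$ be the mean of $X_e$ over the first $M_u$ samples in the buffer of $u$, or over all of them if there are fewer. Empty the buffers and reset the counters.
   - **(b) Set the scale.** Put $\lambda_\ell=cL\big(n^2k+\hat B\sqrt{2^\ell/(nk)}\big)$.
   - **(c) Play.** Repeat the following step $2^\ell$ times. Call the oracle with $\hat p$ and
   $$y_u=1+\frac{\lambda_\ell\,\rho_u}{K+N(u)},$$
   and play the returned set three times. After the first play, increment $N(u)$ for every activated node $u$. Add the samples from the other two plays to the buffers.

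---

The algorithm differs from the usual upper-confidence methods in three ways.

**(i)** The edge probabilities are not inflated. Optimism comes from extra reward placed on rarely observed nodes, so its cost does not grow with their degrees.

**(ii)** The bonus of a node is weighted by its leverage. The weight $\rho_u$ can be of order $k$, but Lemma 2 shows that its average over the nodes is logarithmic.

**(iii)** The counters and the buffers are fed by different plays. The sample sizes $M_u$ are therefore independent of the samples that are averaged.

**Remark 1 (Computational complexity).** The algorithm makes at most one oracle call per round, and all its other operations take polynomial time. The offline problem is NP-hard (Kempe et al., 2003). We use an exact oracle because we compete with the exact optimum. For the minimax statements, the oracle can be exhaustive search.

## 4 Main Results

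**Theorem 3.** *For every graph, every $p\in[0,1]^E$ and every budget $k$, with probability at least $1-\delta$, LB-IM satisfies*
$$\mathrm{Reg}_T\le C\Big(B_\star\sqrt{\frac{nT}{k}}\;L^3+B_\star n^3L^4\Big).$$

The main step is an estimation bound that does not refer to the algorithm.

**Theorem 4.** *Let $(M_u)_{u\in V}$ be fixed powers of two that take at most $L$ distinct values. Let $\hat p$ be the empirical mean of $M_u$ independent samples of each node $u$, drawn independently across nodes. Put $\theta_u=\nu_u+B_\star/k$ and*
$$b_0(S)=\sum_u\frac{a_S(u)}{M_u},\qquad b_\theta(S)=\sum_u\frac{\theta_ua_S(u)}{M_u},\qquad h(S)=6nL\,b_0(S).$$
*With probability at least $1-e^{-L/2}$, both of the following hold.*

*(a) For every seed set $S$ and every node $u$, $\ |\hat a_S(u)-a_S(u)|\le\sqrt{a_S(u)h(S)}+8h(S)$.*

*(b) For every stable $S$, $\ |\hat f(S)-f(S)|\le CL^2\sqrt{B_\star b_\theta(S)}+Cn^2L\,b_0(S)$.*

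***Proof idea of Theorem 4.*** Up to a second-order remainder, the error is linear in $\hat p-p$. We split this linear term in two.

If a node is often inactive, stability limits how much its edges can matter, because seeding it would otherwise gain more than $\Delta$. Such nodes contribute variance $O(\Delta^2b_0)$. A union bound over the seed sets multiplies this by about $k$, and $k\Delta^2=4B_\star^2/k$ is the desired order.

Nodes that are usually active can matter much more. We show that any $k$ of them together contribute variance only $\widetilde O(B_\star\Delta)$ per sample. This suffices when there are more than $k$ such nodes with a given sample size. When there are fewer, a union bound over seed sets costs too much. We then use the fact that a stable set rarely misses a reverse reachable set much larger than $n/k$. This bounds the expected supremum of the error by the leverages, with no union bound over seed sets.

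### 4.1 Lower Bound and Minimax Rate

**Theorem 5.** *Let $n\ge16k$, $4k\le B\le n$ and $T\ge n/k$. There is a graph with $n$ nodes such that, for every learner, some $p$ has $B_\star\le B$ and $\mathbb E\,\mathrm{Reg}_T\ge C^{-1}B\sqrt{nT/k}$.*

Taking $\delta=1/T$ in Theorem 3 gives the minimax rate.

**Corollary 6.** *Let $n\ge 16k$, $4k\le B\le n$ and $T\ge n^5k$. Over instances with $n$ nodes, budget $k$ and $B_\star\le B$, the minimax expected regret is $\widetilde\Theta(B\sqrt{nT/k})$. With no restriction on the spread, it is $\widetilde\Theta(n\sqrt{nT/k})$.*

### 4.2 Restricted Seeds

Lemma 1 holds because every node is a possible seed. The next result shows that this is essential.

**Theorem 7.** *Let $n\ge16k$, $4k\le B\le n$ and $T\ge n$. Suppose that the learner and the benchmark must both choose their seeds from a prescribed subset of $V$. There are a graph with $n$ nodes and a subset such that, for every learner, some $p$ has optimal spread at most $B$ and $\mathbb E\,\mathrm{Reg}_T\ge C^{-1}B\sqrt{nT}$.*

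## 5 Conclusion

Up to logarithms, the minimax regret of online influence maximization is $B_\star\sqrt{nT/k}$ once $T$ exceeds a polynomial in $n$. The benefit of a large budget comes from the stability of near-optimal seed sets.

Two questions remain. We do not claim that the additive term $B_\star n^3$ is tight, and earlier bounds can be smaller at short horizons. Our analysis also does not cover an arbitrary approximate oracle, whose output need not be stable.

# Appendix

## A Proofs of Theorems 5 and 7

Both proofs use the change-of-measure argument of Auer et al. (2002).

Take $k$ groups of $A=\lfloor n/(2k)\rfloor\ge8$ *candidate* nodes. A candidate has no incoming edge, so it is observed only when it is seeded. Each candidate has one *uncertain* outgoing edge. Fix $q\le1/2$ with $T\ge A/q$, and put $\eta=\frac18\sqrt{qA/T}\le q/8$.

Independently for each group $i$, let $J_i=0$ with probability $1/2$, and otherwise let $J_i$ be uniform on $\{1,\dots,A\}$. If $J_i\neq0$, candidate $J_i$ of group $i$ is *special*. Uncertain edges have probability $q+\eta$ for special candidates and $q$ for the others. All other edges have probability one.

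Let $N_{ij}$ be the number of rounds in which candidate $j$ of group $i$ is seeded. Let $\mathbb E_{ij}$ denote expectation given $J_i=j$. Since $\mathrm{kl}(q,q+\eta)\le4\eta^2/q$, the chain rule and Pinsker's inequality give
$$\mathbb E_{ij}N_{ij}\le \mathbb E_{i0}N_{ij}+T\sqrt{2\eta^2\,\mathbb E_{i0}N_{ij}/q}.$$
Moreover, $\sum_{i,j}\mathbb E_{i0}N_{ij}\le2\,\mathbb E\sum_{i,j}N_{ij}\le2kT$. By Jensen's inequality, the average of $\mathbb E_{ij}N_{ij}$ over the $kA$ candidates is at most
$$\frac{2T}{A}+2\eta T\sqrt{\frac{T}{qA}}\le \frac T2.$$
Call a *miss* a pair made of a round and a special candidate that is not seeded in that round. The expected number of misses is therefore at least $kT/4$.

**Theorem 5.** Let $q=1/2$ and $d=\lfloor B/(4k)\rfloor$. Give each group two private outward stars of $d$ nodes each. Every candidate of the group has a sure edge to the center of the first star and its uncertain edge to the center of the second. This uses at most $n$ nodes, and the remaining nodes are isolated. Also $B_\star\le k+2kd\le B$.

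Charge $1+d$ for each seed. The *surplus* of a component is the spread inside it minus the charges for its seeds.

- If its only seed is a candidate whose uncertain edge has probability $q'$, the surplus is $q'd$.
- If it has no seed, or a single seed that is not a candidate, the surplus is at most $0$.
- If it has $j\ge2$ seeds, the surplus is at most $j+2d-j(1+d)\le0$.

It is thus optimal to seed one best candidate in each group, and each miss costs at least $\eta d$. The average regret under the prior is at least $\eta dkT/4\ge C^{-1}B\sqrt{nT/k}$. ∎

**Theorem 7.** Let $q=1/(2k)$. Direct all uncertain edges to the center of a single star with $d=\lfloor B/2\rfloor$ nodes, and allow only candidates as seeds. The spread is at most $k+d\le B$.

The probability that none of a given set of at most $k$ uncertain edges is live is at least $1-k(q+\eta)\ge1/4$. Adding a special candidate, or exchanging an ordinary seed for it, therefore gains at least $\eta d/4$. There are at most $k$ special candidates, so all of them can be brought in by such moves. Each miss thus costs at least $\eta d/4$, and the average regret is at least $\eta dkT/16\ge C^{-1}B\sqrt{nT}$. ∎

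## B Proof of Theorem 3

We use Theorem 4, which is proved in Appendix C. Every phase that starts has $2^\ell\le T$. Since $D\ge0$, we may analyze the last phase as if it were completed.

Within a phase, $t$ indexes the steps of part (c), $S_t$ is the set played at step $t$, and $N_t(u)$ is the counter before that step. Put
$$\beta_t(S)=\sum_u\frac{\rho_ua_S(u)}{K+N_t(u)},$$
and define $\hat\beta_t$ in the same way with $\hat a$ in place of $a$. The oracle maximizes $\hat f+\lambda_\ell\hat\beta_t$.

### B.1 High-Probability Event

**Initialization.** We have $|R(S)|\le n$ and $f(S)\ge|S|$. For a nonempty $S$, the multiplicative Chernoff bound gives $|\bar f(S)-f(S)|\le f(S)/2$, except with probability $2e^{-K|S|/(12n)}$. Hoeffding's inequality gives $|\hat\nu_u-\nu_u|\le1$, except with probability $2e^{-2K/n^2}$. For large $c$, all these bounds hold together with probability at least $1-e^{-L}$.

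The function $\bar f$ is monotone and submodular, so the greedy algorithm attains at least a fraction $1-1/e$ of its maximum (Nemhauser et al., 1978). Together with Lemma 2 and $k\le B_\star$, this yields
$$B_\star\le\hat B\le6B_\star,\qquad \theta_u\le\rho_u\hat B/k,\qquad\sum_u\rho_u\le5nL.\tag{2}$$

**Counters.** Fix a phase and a node $u$. Let $I_t,I_t',I_t''$ indicate the activation of $u$ in the three plays of step $t$. By Lemma 14, except with probability $e^{-L}$,
$$\sum_t\frac{a_{S_t}(u)}{K+N_t(u)}\le2\sum_t\frac{I_t}{K+N_t(u)}+2L\le 2(1+\ln T)+2L\le3L.$$
If this holds for every $u$, then (2) gives
$$\sum_t\beta_t(S_t)\le15nL^2.\tag{3}$$

**Buffers.** Given the past, the three indicators are independent with a common mean $a$. Hence
$$\mathbb E\,2^{I_t-I_t'-I_t''}=(1+a)(1-a/2)^2\le1.$$
By Markov's inequality, $\sum_t(I'_t+I''_t)\ge\sum_tI_t-K$, except with probability $2^{-K}$. In that case the buffer of $u$ holds at least $M_u$ samples after the next $2K$ sweeps.

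**Estimates.** For each phase and each node, draw in advance an infinite sequence of independent samples. Use its next unread entry whenever that node is activated and its sample is destined for the estimate of that phase. This leaves the law of the process unchanged.

The sizes $M_u$ of a phase are determined by the initialization, the preceding estimate and the first plays of the preceding phase. They are therefore independent of the sequences for that phase. They lie in $(K/2,K+T]$, so they take at most $L$ values. Conditionally on these sizes, Theorem 4 applies to the first $M_u$ entries of the sequences.

There are at most $1+\log_2T$ phases. By a union bound, all the events above hold with probability at least $1-\delta$. We assume this from now on.

### B.2 Analysis of a Phase

Let $\varepsilon_\ell=15nL^2\lambda_\ell/2^\ell$, and let $\beta^\ell(S)=\sum_u\rho_ua_S(u)/M_u$, with the sample sizes of phase $\ell$. The definition of $\lambda_\ell$ gives
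$$\lambda_{\ell+1}\le2\lambda_\ell,\qquad\varepsilon_{\ell+1}\ge\varepsilon_\ell/2,\qquad\lambda_\ell\varepsilon_\ell\ge15c^2L^4\hat B^2/k.\tag{4}$$
We prove by induction on $\ell$ that
$$\lambda_\ell\,\beta^\ell(S)\le32\,(D(S)+\varepsilon_\ell)\quad\text{for every seed set }S.\tag{5}$$
For $\ell=0$, this follows from $\beta^0(S)\le5nL$. Now assume (5) for phase $\ell$. Drop the index from $\lambda$ and $\varepsilon$, and write $x=D(S)+\varepsilon$. Since $\rho_u\ge1$,
$$b_0(S)\le\frac{32x}{\lambda},\qquad h(S)\le\frac{192\,nLx}{\lambda},\qquad nh(S)\le\frac{192\,x}{ck}.$$
The constants $C$ below do not depend on $c$.

*Error in the spread.* If $D(S)\le B_\star/k$, then $S$ is stable by Lemma 1. Theorem 4(b), together with (2), (4), (5) and $x\ge\varepsilon$, gives
$$|\hat f(S)-f(S)|\le CL^2\hat B\sqrt{\frac{x}{k\lambda}}+\frac{Cn^2Lx}{\lambda}\le \frac{CL^2\hat B\,x}{\sqrt{k\lambda\varepsilon}}+\frac{Cx}{c}\le\frac{Cx}{c}.$$
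Otherwise $B_\star/k\le x$. Summing Theorem 4(a) over the nodes and using Cauchy–Schwarz gives
$$|\hat f(S)-f(S)|\le\sqrt{nB_\star h(S)}+8nh(S)\le Cx/\sqrt c.$$
For large $c$, the error is at most $x/8$ in both cases.

*Error in the bonus.* Theorem 4(a) implies $|\hat a_S(u)-a_S(u)|\le a_S(u)/2+9h(S)$. As $K\ge cn^2L^2$, for large $c$ we get
$$\lambda|\hat\beta_t(S)-\beta_t(S)|\le\frac\lambda2\beta_t(S)+\frac{9\lambda h(S)\cdot5nL}{K}\le\frac\lambda2\beta_t(S)+\frac x8.$$

*The oracle inequality.* The two error bounds show that, for every seed set $S$,
$$-\tfrac54D(S)-\tfrac\varepsilon4+\tfrac\lambda2\beta_t(S)\ \le\ \hat f(S)+\lambda\hat\beta_t(S)-B_\star\ \le\ -\tfrac34D(S)+\tfrac\varepsilon4+\tfrac{3\lambda}2\beta_t(S).$$
The set $S_t$ maximizes the middle expression, so
$$\tfrac34D(S_t)+\tfrac\lambda2\beta_t(S)\le\tfrac54D(S)+\tfrac\varepsilon2+\tfrac{3\lambda}2\beta_t(S_t).$$
Counters only increase within a phase, and rounding to a power of two loses at most a factor of two. Thus $\beta_t(S)\ge\beta^{\ell+1}(S)/2$. Averaging over the $2^\ell$ steps and using (3), we obtain
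$$\frac34\cdot2^{-\ell}\sum_tD(S_t)+\frac\lambda4\beta^{\ell+1}(S)\le\frac54D(S)+2\varepsilon.\tag{6}$$
In particular $\lambda_\ell\beta^{\ell+1}(S)\le8(D(S)+\varepsilon_\ell)$. With (4), this proves (5) for phase $\ell+1$.

### B.3 Putting Everything Together

Take an optimal $S$ in (6). Each $S_t$ is played three times, so the regret of part (c) in phase $\ell$ is at most $8\cdot2^\ell\varepsilon_\ell=120nL^2\lambda_\ell$. The sum over all phases with $2^\ell\le T$ is at most
$$C\big(n^3kL^4+\hat BL^3\sqrt{nT/k}\big).$$
There are at most $CKL$ sweeps, and each has regret at most $nB_\star$. The theorem follows from $k\le B_\star$ and $\hat B\le6B_\star$. ∎

## C Proof of Theorem 4

Write $\xi_e=\hat p_e-p_e$ and $\sigma_e^2=p_e(1-p_e)$. If $\sigma_e=0$, then $\xi_e=0$ almost surely, and we omit $e$ from all sums that involve $\xi_e$. The symbol $\partial_e$ denotes the derivative with respect to $p_e$ at the true $p$.

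### C.1 Linearization

**Lemma 8.** *Let $\chi_e=\min\{\xi_e^2/\sigma_e^2,\,2|\xi_e|\}$ and $\chi(S)=\sum_{e=(u,v)}a_S(u)\chi_e$. For every node $w$,*
$$\Big|\hat a_S(w)-a_S(w)-\sum_e\xi_e\partial_ea_S(w)\Big|\le7\chi(S),\qquad\Big|\sum_e\xi_e\partial_ea_S(w)\Big|\le\sqrt{a_S(w)\chi(S)}+\chi(S).$$

*Proof.* Treat $\hat p$ as fixed, and take expectations over $X$ drawn from $p$. The likelihood ratio of $X_e$ is $1+s_e$, where $s_e=\xi_e(X_e-p_e)/\sigma_e^2$. It satisfies
$$\mathbb Es_e=0,\qquad\mathbb Es_e^2=\xi_e^2/\sigma_e^2,\qquad\mathbb E|s_e|=2|\xi_e|.$$
Let $O=\mathrm{out}(R(S))$, $\Lambda=\prod_{e\in O}(1+s_e)$, $H=\sum_{e\in O}s_e$ and $\Phi=\mathbb 1\{w\in R(S)\}$. The cascade reveals the edges of $O$ one at a time, so $\mathbb E\Lambda=1$, $\mathbb EH=0$ and $\hat a_S(w)=\mathbb E[\Lambda\Phi]$.

The event $e\in O$ does not depend on $X_e$, and outside this event $\Phi$ does not depend on $X_e$ either. Hence
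$$\mathbb E[H\Phi]=\sum_e\mathbb E[s_e\Phi]=\sum_e\xi_e\partial_ea_S(w).$$
Since $\Lambda-1-H$ has mean zero and $0\le\Phi\le1$, the first quantity in the lemma is at most $\mathbb E(1+H-\Lambda)_+$.

Call $e$ *regular* if $\chi_e=\xi_e^2/\sigma_e^2$. Let $\Lambda_1$ and $H_1$ be the product and the sum restricted to the regular edges of $O$. Let $W$ be the sum of $s_e^2$ over these edges, and let $z$ be the sum of $|s_e|$ over the other edges of $O$. Orthogonality of martingale increments gives $\mathbb EH_1^2=\mathbb EW$. Also $\mathbb EW+\mathbb Ez=\chi(S)$.

We claim that
$$\Lambda_1\ge1+H_1-H_1^2-5W.$$
If every regular edge of $O$ has $s_e\ge-1/2$, this follows from $\Lambda_1\ge1+\ln\Lambda_1$ and $\ln(1+s)\ge s-s^2$. Otherwise $W\ge1/4$, and the right side is nonpositive.

Next, $\Lambda\ge\Lambda_1(1-z)_+$ and $H\le H_1+z$. For $z\le1$, the claim gives $1+H-\Lambda\le2z+zH_1+H_1^2+5W$. For $z>1$, we have $1+H-\Lambda\le1+H_1+z$. In both cases
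$$1+H-\Lambda\le3z+2H_1^2+5W.$$
Taking expectations proves the first bound. The second follows from $|\mathbb E[H\Phi]|\le\sqrt{\mathbb E\Phi\cdot\mathbb EH_1^2}+\mathbb Ez$. ∎

### C.2 Decomposition of the Gradient

For $e=(u,v)$, consider the event
$$\mathcal C_w(e)=\{X_e=1,\ e\in\mathrm{in}(Q_w^e)\}.$$
On this event $u\ne w$, the node $u$ reaches $w$, and every live path from $u$ to $w$ uses $e$. Also $Q_w^e=Q_w^u$, because $u\notin Q_w^e$. A simple path uses at most one edge of $\mathrm{out}(u)$, so
$$\text{the events }\mathcal C_w(e),\ e\in\mathrm{out}(u),\text{ are disjoint.}\tag{7}$$

We have $e\in\mathrm{in}(Q_w)$ if and only if $X_e=0$ and $e\in\mathrm{in}(Q_w^e)$, and in that case $Q_w=Q_w^e$. The set $Q_w^e$ is independent of $X_e$. For every function $\varphi$ on subsets of $V$, it follows that
$$\int\varphi(Q)\,\mathbb 1\{e\in\mathrm{in}(Q)\}\,d\mu=(1-p_e)\sum_w\mathbb E\big[\varphi(Q_w^e)\,\mathbb 1\{e\in\mathrm{in}(Q_w^e)\}\big],\tag{8}$$
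$$p_e\int\varphi(Q)\,\mathbb 1\{e\in\mathrm{in}(Q)\}\,d\mu=(1-p_e)\sum_w\mathbb E\big[\varphi(Q_w^e)\,\mathbb 1_{\mathcal C_w(e)}\big].\tag{9}$$

The derivative of $f(S)$ is the expected number of nodes for which $e$ is pivotal:
$$\partial_ef(S)=\sum_w\mathbb P\big(S\cap Q_w^e=\emptyset,\ e\in\mathrm{in}(Q_w^e),\ u\in R(S)\big).$$
We also need the same sum without the last condition, and the difference between the two:
$$g_e(S)=\sum_w\mathbb P\big(S\cap Q_w^e=\emptyset,\ e\in\mathrm{in}(Q_w^e)\big),\qquad r_e(S)=g_e(S)-\partial_ef(S).$$
All three quantities lie in $[0,n]$. We often drop the argument $S$.

**Lemma 9.** *Let $S$ be stable. For every edge $e=(u,v)$ and every node $u$,*
$$(1-p_e)g_e\le\Delta,\qquad\partial_ef\le a_S(u)\,g_e,\qquad\sum_{e\in\mathrm{out}(u)}\sigma_e^2r_e^2\le\Delta^2.$$

*Proof.* By (8), $(1-p_e)g_e\le\mu(S\cap Q=\emptyset,\ v\in Q)=\Delta_v(S)\le\Delta$.

For the second bound, condition on $Q_w^e=Q$, where $S\cap Q=\emptyset$ and $e\in\mathrm{in}(Q)$. This event depends only on edges with head in $Q$, and it implies that no live edge other than $e$ enters $Q$. A simple path from $S$ to $u$ does not use $e$, so it must stay outside $Q$. The existence of such a path is independent of the conditioning, and it has probability at most $a_S(u)$.

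For the third bound, the event that defines $r_e$ does not depend on $X_e$. Thus
$$p_er_e=\sum_w\mathbb P\big(\mathcal C_w(e),\ S\cap Q_w^e=\emptyset,\ u\notin R(S)\big).$$
On the displayed event, $u$ reaches $w$ and $S$ does not. By (7), $\sum_{e\in\mathrm{out}(u)}p_er_e\le\Delta_u(S)\le\Delta$. Combine this with $(1-p_e)r_e\le\Delta$. ∎

### C.3 A Variance Inequality for Stable Sets

**Lemma 10.** *If $S$ is stable and $|Z|\le k$, then $\sum_{e\in\mathrm{out}(Z)}\sigma_e^2g_e(S)^2\le CB_\star\Delta L^2$.*

*Proof.* Let $F\subseteq\mathrm{out}(Z)$ and $0<\gamma\le8n$ be such that $g_e\le\gamma$ on $F$. By (8),
$$\mathcal V:=\sum_{e\in F}\sigma_e^2g_e^2=\int\mathbb 1\{S\cap Q=\emptyset\}\sum_{e\in F\cap\mathrm{in}(Q)}p_eg_e\ d\mu.$$
Given $U\subseteq V$, let $\mathcal V'(U)$ be the part of this integral on $\{U\cap Q\ne\emptyset\}$, and let $\mathcal V''(U)$ be the rest. We first bound both parts, and then choose $F$ and $U$.

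**Step 1: sets that meet $U$.** Explore $Q_w$ backwards, starting from $\{w\}$. While some unexamined edge enters the current set, examine one, and add its tail if it is live. The product
$$\Lambda_w=\prod_{\text{examined }e\in F}\Big(1-\frac{g_e(X_e-p_e)}{2\gamma}\Big)$$
is the final value of a positive martingale with mean one.

A dead edge contributes a factor of at least $\exp(p_eg_e/(4\gamma))$. By Lemma 9, a live edge contributes a factor of at least $\exp(-(1-p_e)g_e/\gamma)\ge\exp(-\Delta/\gamma)$. Every edge of $\mathrm{in}(Q_w)$ is examined and dead. Every examined live edge of $F$ adds a new node of $Z$ to the set. Therefore
$$\sum_{e\in F\cap\mathrm{in}(Q_w)}p_eg_e\le4\Delta|Q_w\cap Z|+4\gamma\ln\Lambda_w\le4\Delta|Q_w\cap Z|+4\gamma L+4\gamma e^{-L}\Lambda_w.$$
Stability gives
$$\int\mathbb 1\{S\cap Q=\emptyset\}\,|Q\cap Z|\,d\mu\le k\Delta,\qquad\mu(S\cap Q=\emptyset,\ U\cap Q\ne\emptyset)\le|U|\Delta.$$
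Since $k\Delta=2B_\star$ and $4\gamma ne^{-L}\le1\le B_\star\Delta$, we conclude that
$$\mathcal V'(U)\le9B_\star\Delta+4\gamma L|U|\Delta.\tag{10}$$

**Step 2: sets that avoid $U$.** Let $\mathcal A_w(e,U)=\mathcal C_w(e)\cap\{U\cap Q_w^e=\emptyset\}$. Dropping the condition on $S$ and applying (9) gives
$$\mathcal V''(U)\le\sum_{e\in F}(1-p_e)g_e\sum_w\mathbb P(\mathcal A_w(e,U)).\tag{11}$$

**Step 3: small coefficients.** Take $\gamma=4\Delta$, $F=\{e\in\mathrm{out}(Z):g_e\le\gamma\}$ and $U=Z$.

On $\mathcal A_w(e,Z)$, the set $Z$ reaches $w$, and every live path from $Z$ to $w$ uses $e$. A shortest such path contains only one edge of $\mathrm{out}(Z)$. These events are therefore disjoint as $e$ ranges over $F$. By (11) and Lemma 9, $\mathcal V''(Z)\le\Delta f(Z)\le\Delta B_\star$. With (10), this gives $\mathcal V\le CB_\star\Delta L$.

**Step 4: large coefficients.** Take $\gamma=2^j\cdot8\Delta$ with $j\ge0$, and $F=\{e\in\mathrm{out}(Z):\gamma/2<g_e\le\gamma\}$. This set is empty unless $\gamma<2n$, so at most $L$ values of $j$ matter.

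On $F$, Lemma 9 gives $1-p_e\le1/4$, and hence $p_eg_e\ge\gamma/4$. It follows that
$$\tau:=\sum_{e\in F}(1-p_e)g_e\le4\mathcal V/\gamma.$$
If $\tau=0$, then $\mathcal V=0$. Otherwise let $s=\lfloor8B_\star/\gamma\rfloor$. Since $s\le k/2$, we have $s+1\le k$. Draw $e_0,\dots,e_s$ independently from $F$ with probabilities $(1-p_e)g_e/\tau$, and let $v_i$ be the head of $e_i$.

Consider the events $\mathcal A_w(e_i,\{v_{i'}:i'\ne i\})$ for $i=0,\dots,s$. On the $i$-th event, $v_i$ reaches $w$, and for each $i'\ne i$ every live path from $v_{i'}$ to $w$ uses $e_i$. Hence $i$ is the unique index that minimizes the live distance from $v_i$ to $w$.

The $s+1$ events are therefore disjoint, and each implies $w\in R(\{v_0,\dots,v_s\})$. By symmetry, they have the same probability over the joint draw of $X$ and the edges. For the random set $U=\{v_1,\dots,v_s\}$, inequality (11) now gives
$$\mathbb E\,\mathcal V''(U)\le\tau\cdot\frac{\mathbb Ef(\{v_0,\dots,v_s\})}{s+1}\le\frac{\tau B_\star}{s+1}\le\frac{\tau\gamma}8\le\frac{\mathcal V}2.$$
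Since $\gamma|U|\le8B_\star$, inequality (10) gives $\mathcal V'(U)\le CB_\star\Delta L$. Thus $\mathcal V\le CB_\star\Delta L$.

Adding the bound of Step 3 to those of Step 4 over all $j$ proves the lemma. ∎

### C.4 The Supremum over Stable Sets

For $Z\subseteq V$, put $G_Z(S)=\sum_{e\in\mathrm{out}(Z)}g_e(S)\xi_e$. We write $\nu(Z)=\sum_{u\in Z}\nu_u$, and define $\theta(Z)$ likewise.

**Lemma 11.** *If $M_u=N$ for all $u\in Z$, then $\ \mathbb E\max_{S\text{ stable}}|G_Z(S)|\le3\sqrt{B_\star\nu(Z)/N}$.*

*Proof.* Define
$$Y(Q)=\sum_{e\in\mathrm{out}(Z)\cap\mathrm{in}(Q)}\frac{\xi_e}{1-p_e},\qquad\varphi_S(Q)=\mathbb 1\{S\cap Q=\emptyset\},\qquad\varphi_0(Q)=\mathbb 1\{|Q|\le n/k\}.$$
By (8), $G_Z(S)=\int\varphi_SY\,d\mu$. Cauchy–Schwarz then gives
$$|G_Z(S)|\le\Big|\int\varphi_0Y\,d\mu\Big|+\Big(\int(\varphi_S-\varphi_0)^2\,\omega\,d\mu\Big)^{1/2}\Big(\int\frac{Y^2}{\omega}\,d\mu\Big)^{1/2}.\tag{12}$$
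Only the middle integral depends on $S$, and it is not random.

*The middle integral.* The two indicators differ in two cases. In the first, $|Q|\le n/k$ and $S$ meets $Q$. Here $\omega=1$, and the mass is at most $f(S)$. In the second, $|Q|>n/k$ and $S$ avoids $Q$. Here $\omega=k|Q|/n$. The integral is therefore at most
$$f(S)+\frac kn\sum_v\Delta_v(S)\le3B_\star.$$

*The last integral.* The $\xi_e$ are independent and centered, with variances $\sigma_e^2/N$. By (9) and (7), and because $Q_w^e=Q_w^u$ on $\mathcal C_w(e)$,
$$\mathbb E\int\frac{Y^2}{\omega}\,d\mu\le\frac1N\sum_{u\in Z}\ \sum_{e\in\mathrm{out}(u)}\ \sum_w\mathbb E\,\frac{\mathbb 1_{\mathcal C_w(e)}}{\omega(Q_w^u)}\le\frac{\nu(Z)}N.$$

*The first integral.* By (8), it equals $\sum_{e\in\mathrm{out}(Z)}g_e^0\xi_e$, where
$$g_e^0=\sum_w\mathbb P\big(|Q_w^e|\le n/k,\ e\in\mathrm{in}(Q_w^e)\big).$$
For $e=(u,v)$, we have $(1-p_e)g_e^0\le f(\{v\})\le B_\star$ by (8). We also have $\sum_{e\in\mathrm{out}(u)}p_eg_e^0\le\nu_u$ by (7). The second moment of the first integral is thus at most $B_\star\nu(Z)/N$.

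Take expectations in (12), apply Jensen's inequality, and use $1+\sqrt3\le3$. ∎

### C.5 Putting Everything Together

**The remainder.** By Lemma 12, except with probability $2n^2e^{-L}$, every edge $e\in\mathrm{out}(u)$ satisfies
$$|\xi_e|\le\sqrt{2\sigma_e^2L/M_u}+L/M_u.$$
If $\sigma_e^2\ge L/M_u$, this gives $\xi_e^2/\sigma_e^2\le6L/M_u$. Otherwise it gives $2|\xi_e|\le6L/M_u$. Hence $\chi(S)\le h(S)$ for every $S$.

Lemma 8 now proves part (a). It also shows that $\hat f(S)-f(S)$ is within $7nh(S)=42n^2Lb_0(S)$ of $\sum_e\xi_e\partial_ef(S)$.

**Splitting the linear term.** Fix a stable $S$. For each sample size $N$, let
$$Z_N(S)=\{u:\ a_S(u)>1/2,\ M_u=N\}.$$
For $e=(u,v)$, put $\kappa_e=-r_e$ if $a_S(u)>1/2$, and $\kappa_e=\partial_ef$ otherwise. Then
$$\sum_e\xi_e\partial_ef(S)=\sum_e\kappa_e\xi_e+\sum_NG_{Z_N(S)}(S).\tag{13}$$
We regard each term as a sum of independent centered variables, one for each edge and each sample.

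**The first term of (13).** We have $|\kappa_e|\le2a_S(u)r_e$. This is immediate when $a_S(u)>1/2$. Otherwise it follows from $\partial_ef\le a_S(u)(\partial_ef+r_e)$, which is the second bound of Lemma 9.

By the third bound of that lemma, the variance of $\sum_e\kappa_e\xi_e$ is at most $4\Delta^2b_0(S)$. Each summand is at most $2nb_0(S)$ in absolute value. There are at most $(2n)^k$ seed sets. We apply Lemma 12 with $x=kL$ and take a union bound. Except with probability $4ne^{-L}$, every stable $S$ satisfies
$$\Big|\sum_e\kappa_e\xi_e\Big|\le\sqrt{8k\Delta^2Lb_0(S)}+2nkLb_0(S)\le C\sqrt{LB_\star b_\theta(S)}+2n^2Lb_0(S),\tag{14}$$
where we used $\theta_u\ge B_\star/k$.

**The second term of (13).** We show that, for every stable $S$ and every nonempty $Z=Z_N(S)$,
$$|G_Z(S)|\le C\sqrt{\frac{L^3B_\star\,\theta(Z)}N}+\frac{CnL|Z|}N.\tag{15}$$
Each summand of $G_Z(S)$ is at most $n/N$ in absolute value, and $\Delta|Z|\le2\theta(Z)$.

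*Case $|Z|>k$.* Split $Z$ into at most $2|Z|/k$ parts of size at most $k$. By Lemma 10, the variance of $G_Z(S)$ is at most $C|Z|B_\star\Delta L^2/(kN)$. Lemma 12 with $x=kL$ gives (15). The union bound over $S$ and $N$ has total failure probability at most $4nLe^{-L}$.

*Case $|Z|\le k$.* Fix any such $Z$ with a common sample size $N$, without reference to a seed set. By Lemma 10, $G_Z(S)$ has variance at most $CB_\star\Delta L^2/N$ for every stable $S$. Apply Lemma 13 to $\max_{S\text{ stable}}|G_Z(S)|$ with $x=|Z|L$, and bound the expectation by Lemma 11. This gives (15) for all stable $S$ at once. The union bound over $Z$ has total failure probability at most $\sum_{j\ge1}n^je^{-jL}\le2ne^{-L}$.

**Conclusion.** Since $a_S(u)>1/2$ on each $Z_N(S)$,
$$\sum_N\frac{\theta(Z_N(S))}N\le2b_\theta(S),\qquad\sum_N\frac{|Z_N(S)|}N\le2b_0(S).$$
There are at most $L$ values of $N$. By (15) and Cauchy–Schwarz, the second term of (13) is at most $CL^2\sqrt{B_\star b_\theta(S)}+CnLb_0(S)$ in absolute value. Together with (14) and the bound on the remainder, this proves part (b). The total failure probability is at most $12n^2Le^{-L}\le e^{-L/2}$. ∎

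## D Missing Proofs

**Proof of Lemma 1.** Let $S'=S\cup\{v\}$. If $|S'|\le k$, then $f(S')\le B_\star$. Otherwise, delete a uniformly random element of $S'$. A set $Q$ that meets $S'$ still meets the remaining set with probability at least $k/(k+1)$, so $B_\star\ge\frac{k}{k+1}f(S')$. In both cases $f(S')\le B_\star+B_\star/k$. Hence $\Delta_v(S)\le B_\star/k+D(S)\le\Delta$. ∎

**Proof of Lemma 2.** Fix $X$ and $w$, and list the nodes of $Q_w$ by increasing live distance to $w$. If $u$ is in position $i+1$, the shortest paths of the first $i$ nodes avoid $u$, so $|Q_w^u|\ge i$. Therefore
$$\sum_{u\in Q_w\setminus\{w\}}\frac1{\omega(Q_w^u)}\le\sum_{i=1}^{|Q_w|-1}\min\Big\{1,\frac n{ki}\Big\}\le(1+\ln n)\,\frac nk\,\min\Big\{1,\frac{k|Q_w|}n\Big\}.$$
A seed set made of $k$ independent uniform nodes meets $Q$ with probability at least $1-e^{-k|Q|/n}\ge\frac12\min\{1,k|Q|/n\}$. Its expected spread is at most $B_\star$, so $\int\min\{1,k|Q|/n\}\,d\mu\le2B_\star$. Summing the display over $w$ and taking expectations proves the lemma. ∎

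## E Technical Lemmas

**Lemma 12 (Bernstein's inequality).** *Let $Y_i$ be independent and centered, with $|Y_i|\le b$ and $\sum_i\mathrm{Var}(Y_i)\le v$. For every $x>0$,*
$$\mathbb P\Big(\Big|\sum_iY_i\Big|>\sqrt{2vx}+bx\Big)\le2e^{-x}.$$

**Lemma 13 (Klein and Rio, 2005, Theorem 1.1).** *Let $Y_i$ be finitely many independent centered variables, and let $\mathcal K$ be a finite set of coefficient vectors. Suppose that $|\kappa_iY_i|\le b$ and $\sum_i\mathrm{Var}(\kappa_iY_i)\le v$ for every $\kappa\in\mathcal K$. Then $\Gamma=\max_{\kappa\in\mathcal K}|\sum_i\kappa_iY_i|$ satisfies, for every $y>0$,*
$$\mathbb P(\Gamma\ge\mathbb E\Gamma+y)\le\exp\Big(-\frac{y^2}{2(v+2b\,\mathbb E\Gamma)+3by}\Big).$$
*In particular, $\Gamma\le2\,\mathbb E\Gamma+\sqrt{2vx}+4bx$ with probability at least $1-e^{-x}$.*

The last statement follows by taking $y=\sqrt{2(v+2b\,\mathbb E\Gamma)x}+3bx$ and using $2\sqrt{bx\,\mathbb E\Gamma}\le\mathbb E\Gamma+bx$.

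**Lemma 14.** *Let $Y_1,\dots,Y_j\in[0,1]$ be adapted to a filtration, with conditional means $\bar Y_t$. With probability at least $1-e^{-x}$, $\ \sum_t\bar Y_t\le2\sum_tY_t+2x$.*

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_t(\bar Y_t/2-Y_t)\big)$ is a supermartingale. Apply Markov's inequality. ∎
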